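# How Many Extra Paths Does It Take to Split a Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A flow is installed in a network as a collection of source–sink paths, and finding the smallest such collection, of size OPT, is NP-hard. Known algorithms lose a multiplicative factor even when they may leave part of the flow unrouted. We study the additive loss, and determine it up to polylogarithmic factors.

For every flow on $n$ nodes we route all but an $\varepsilon$ fraction on $\mathrm{OPT}+O(\frac n\varepsilon\log\frac1\varepsilon)$ paths in polynomial time. For every sufficiently small fixed $\varepsilon$, doing so with $\mathrm{OPT}+n/(\varepsilon\log^9\frac1\varepsilon)$ paths is NP-hard. For maximum $k$-splittable flow with $k\ge dn$ we obtain the approximation ratio $1-O(\sqrt{(\log d)/d})$. The ratio $1-1/(\sqrt d\log^5 d)$ is NP-hard, both for every large constant $d$ and for $d=n^\delta$ with fixed $0<\delta<1$.

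For an integer flow in which no path can carry more than $W$, we decompose the entire flow into $c\cdot\mathrm{OPT}+12cnW^{1/c}$ paths, for any integer $c\ge1$. For $c=1$ and fixed $W\ge16$ the additive term is optimal up to an absolute constant, unless P = NP. Larger $c$ gives a constant factor approximation whenever $W$ is polynomial in $n$ and $\mathrm{OPT}\ge n^{1+\delta}$ for a fixed $\delta>0$.

## I. INTRODUCTION

A traffic engineering system computes how much traffic each link should carry, but routers forward traffic along tunnels, and every tunnel occupies table space. The link values must therefore be converted into a short list of weighted paths.

Hartman, Hassidim, Kaplan, Raz and Segalov [1] showed that minimizing the number of paths has no approximation scheme unless P = NP. They proposed to give up a small part of the flow instead. Their algorithm routes a $1-\varepsilon$ fraction on $O(\mathrm{OPT}/\varepsilon^2)$ paths, or a third of the flow on OPT paths.

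This leaves open whether one can route almost all of the flow on almost the optimal number of paths. Hardness of approximation does not exclude this on large instances. Bin packing, for example, is hard to approximate, yet it can be solved with a lower order additive error.

A flow with $m$ arcs splits into at most $m$ paths, so an additive error of $m$ is trivial. We show that the error can be charged to the *nodes* instead, and that the right charge is about $1/\varepsilon$ paths per node.

The difference matters in shallow networks of high degree, such as data center fabrics. If a flow is acyclic and its paths have at most $L$ arcs, then $\mathrm{OPT}\ge m/L$. So $n$ is negligible compared to OPT once the average degree is much larger than $L$.

A large ratio $\mathrm{OPT}/n$ does not by itself rescue the greedy approach. In the example of [1, Fig. 3] this ratio can be arbitrarily large, and repeatedly removing a widest path still produces $\Omega(n)\cdot\mathrm{OPT}$ paths.

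### A. Our Results

Our algorithms are deterministic and run in polynomial time. They work in any directed network, including one with cycles and parallel arcs. Our hardness results hold for simple acyclic flows in which every source–sink path has five arcs.

1) *Routing most of the flow.* We route a $1-\varepsilon$ fraction on $\mathrm{OPT}+O(\frac n\varepsilon\log\frac1\varepsilon)$ paths (Theorem V.2). For every sufficiently small fixed $\varepsilon$, the additive term $n/(\varepsilon\log^9\frac1\varepsilon)$ is NP-hard (Theorem VI.6).

2) *Using no extra paths.* If $\mathrm{OPT}\ge dn$, we route a $1-O(\sqrt{(\log d)/d})$ fraction on at most OPT paths. The same ratio holds for the maximum flow on $k\ge dn$ paths (Theorem V.3). The loss is optimal up to a power of $\log d$ unless P = NP, for large constant $d$ and for $d=n^\delta$ with fixed $0<\delta<1$ (Theorem VI.6). A simple graph never needs more than $n^2$ paths, so this covers all intermediate polynomial densities.

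3) *Routing all of the flow.* If the flow is integral and no path can carry more than $W$, we use at most $c\cdot\mathrm{OPT}+12cnW^{1/c}$ paths (Theorem IV.2). This is an $O(\log (W+1))$-approximation when $\mathrm{OPT}=\Omega(n)$. It is a constant factor approximation when $\mathrm{OPT}\ge n^{1+\delta}$ and $W=n^{O(1)}$. For $c=1$ and every fixed $W\ge16$, an additive term $\Omega(nW)$ is necessary unless P = NP (Theorem VI.3).

4) *Divisible values.* If the arcs take $r$ values, each dividing the next, we use at most $\mathrm{OPT}+12rn$ paths (Theorem IV.1). This covers powers of two, which [1] singles out as common in practice.

These algorithms do not improve on the trivial bound when $m=O(n)$. We also do not prove that the tradeoff in item 3 is optimal for $c\ge2$.

### B. Related work

Vatinlen et al. [2] proved that the problem is strongly NP-hard and studied greedy heuristics. Besides the results above, Hartman et al. [1] solved the case of two arc values, one dividing the other. They also proved hardness of approximation for the values 1, 2 and 4.

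For exact decomposition of acyclic flows, Mumey et al. [3] gave a ratio that is exponential in the number of bits of the largest value. Kloster et al. [4] gave an algorithm that is fixed parameter tractable in OPT. Cáceres et al. [5] obtained logarithmic ratios on width-stable graphs, and on general acyclic graphs when paths may have negative values. Grigorjew et al. [6] obtained a logarithmic ratio multiplied by the quotient of two width parameters.

Baier, Köhler and Skutella [7] introduced the maximum $k$-splittable flow problem and gave a $1/2$-approximation using paths of equal value. Equal values also reduce the bound of [1] to $O(\mathrm{OPT}/\varepsilon)$. Koch and Spenke [8] proved NP-hardness for $k$ as large as $m-n+1$. Koch, Skutella and Spenke [9] gave an approximation scheme on graphs of bounded treewidth. We know of no earlier ratio for general graphs that tends to 1 as $k/n$ grows.

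Several of our tools are classical. Rounding a basic solution of a configuration LP comes from bin packing [10], [11], and our first counting step is the Shapley–Folkman argument [12]. Section IV uses systematic sampling [13]. Our reductions let many gadgets share each node, in the manner of Ruzsa–Szemerédi graphs [14]. They keep the gadgets apart by convexity, as in Behrend's construction [15], with coordinates weighted by scale as in Assouad's embedding [16].

## II. PRELIMINARIES

A *network* is a directed graph with $n$ nodes, $m$ arcs, a source $s$, a sink $t$, and positive integer capacities $u(e)$. The other nodes are *inner*. We delete loops, arcs entering $s$ and arcs leaving $t$, since no $st$-path uses them. A *flow* $g$ is a nonnegative function on the arcs that is conserved at inner nodes. Its value $|g|$ is the total leaving $s$.

A *routing* is a list of $st$-paths with positive real values, such that the total on each arc $e$ is at most $u(e)$. The unused capacity of $e$ is its *slack*. The value of the routing is the sum of the path values.

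We are given a positive integer demand $F$ that is at most the maximum flow value. OPT is the smallest number of paths in a routing of value $F$. Decomposing a flow $f$ in the sense of [1] is the case where $u=f$ and $F$ is the value of $f$. Rational inputs are first scaled to integers. In the *maximum $k$-splittable flow* problem we are given $k$, and we seek a routing of maximum value with at most $k$ paths.

We write $W$ for any integer upper bound on the amount that a single path can carry, for example the largest capacity. Logarithms are to base 2.

We use two standard facts.

- A flow that is positive on $\ell$ arcs contains a routing of its full value with at most $\ell$ paths. The path values can be taken to be integers if the flow is integral. In particular $\mathrm{OPT}\le m$.
- A nonnegative integer function on the arcs is a sum of unit cycles and unit paths, where the number of paths having $v$ as an endpoint is the absolute value of the imbalance at $v$.

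**Lemma II.1.** *If a flow $g$ is nonintegral on $\nu$ arcs, then we can find in it a routing of value $|g|$ that consists of at most $|g|$ paths of value 1 and at most $3\nu$ other paths.*

*Proof:* At an inner node, the imbalance of $\lfloor g\rfloor$ is at most the number of incident nonintegral arcs in absolute value. These imbalances therefore total at most $2\nu$.

Write $\lfloor g\rfloor$ as a sum of unit cycles and unit paths. Discard the cycles, and output the $st$-paths, of which there are at most $|g|$. Each remaining path has an inner endpoint, so at most $2\nu$ remain. Replace each of them by a single arc of value 1.

These new arcs and the fractional parts of $g$ form a flow on at most $3\nu$ arcs, which carries the rest of the value. Decompose it into at most $3\nu$ paths, expand the new arcs, and remove cycles from the resulting walks. ∎

## III. ROUNDING A CONFIGURATION LP

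All our algorithms first choose a *menu* of positive rational path values $a_1>\dots>a_T$ and an integer $K$. A *configuration* of an arc $e$ is a vector $z\in\{0,\dots,K\}^T$ with $a\cdot z\le u(e)$. It records how many paths of each value use $e$. Let $Q_e$ be the convex hull of the configurations of $e$.

For a target value $\Phi$, consider the following linear program.

$$
\begin{aligned}
\text{minimize }\ &\textstyle\sum_j |x_j|\\
\text{subject to }\ &x_1,\dots,x_T\text{ are flows},\qquad \textstyle\sum_j a_j|x_j|=\Phi,\\
&x(e):=(x_1(e),\dots,x_T(e))\in Q_e\quad\text{for every arc }e.
\end{aligned}\tag{1}
$$

Since $0\in Q_e$, a solution for one target scales down to a solution for any smaller target.

Let $g_j$ be the largest rational of which $a_1,\dots,a_j$ are all integer multiples. The *granularity* of the menu is $\rho=\max_j a_j/g_j$.

**Lemma III.1.** *We can find an optimal vertex of (1), or detect infeasibility, in time polynomial in $K$, $\rho$ and the encoding length of the network, the menu and $\Phi$.*

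*Proof:* We optimize a linear function over $Q_e$ by dynamic programming. Choose $z_1,z_2,\dots$ in order, with the remaining capacity as the state. Just before $z_j$ is chosen, the state is congruent to $u(e)$ modulo $g_j$. All states of size at least $KTa_j$ are equivalent, because the remaining choices cannot exceed them. So each step has $O(KT\rho)$ states.

For rational polytopes of polynomial vertex or facet complexity, polynomial time optimization and separation are equivalent, and an optimal vertex can be found [17]. We can therefore separate over each $Q_e$, and hence solve (1). ∎

We round in two stages. The first leaves few fractional arcs, and the second leaves few fractional coordinates on those arcs.

**Theorem III.2.** *Given an optimal vertex of (1) of cost $\lambda$, we can find in polynomial time a routing of value $\Phi$ with at most $\lambda+6nT$ paths. If the menu and $\Phi$ are integral, we can find one with integer values and at most $\lambda+12nT$ paths.*

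*Proof:* Let $x$ be the vertex, and let $E'$ be the set of arcs on which $x(e)$ is not an integer vector. Apart from the conditions $x(e)\in Q_e$, the program has $(n-2)T+1\le nT$ equations.

For $e\in E'$ the point $x(e)$ is not a vertex of $Q_e$, so $x(e)\pm d_e\in Q_e$ for some $d_e\ne0$. If $|E'|>nT$, then some nontrivial combination of these perturbations preserves all the equations. A small multiple of it can be both added to and subtracted from $x$, which is impossible at a vertex. Thus $|E'|\le nT$.

Now fix $x$ outside $E'$. On each $e\in E'$, replace $x(e)$ by a variable vector $y(e)\ge0$ with $a\cdot y(e)=a\cdot x(e)$, and drop the requirement that it lie in $Q_e$. Keep the objective and the equations of (1). This program is feasible and bounded. Its only constraints are nonnegativity and at most $2nT$ equations, so an optimal vertex has at most $2nT$ nonzero variables.

We obtain flows $y_1,\dots,y_T$ with at most $2nT$ nonintegral entries in total, and

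$$\sum_j|y_j|\le\lambda,\qquad \sum_ja_j|y_j|=\Phi,\qquad \sum_ja_jy_j\le u.$$

Apply Lemma II.1 to each $y_j$ and multiply the path values by $a_j$. This proves the first claim.

In the integral case at most $6nT$ of the paths have nonintegral values. Round them down. The lost amount is an integer, and it is at most $6nT$. The slacks are now integers, and they admit a flow of the lost amount. They therefore admit an integral one, which we add as unit paths. ∎

## IV. EXACT DECOMPOSITIONS

Throughout this section $P_1,\dots,P_{\mathrm{OPT}}$, with values $w_i$, is an optimal routing, and $\Phi=F$. We start with the case in which the capacities themselves can serve as the menu.

**Theorem IV.1.** *If the capacities take $r$ values, each dividing the next, then we can route $F$ on at most $\mathrm{OPT}+12rn$ paths with integer values in polynomial time.*

*Proof:* Take the $r$ values as the menu, and let $K$ be the largest of them. By divisibility, $Q_e$ is the simplex

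$$\{z\ge0:\ a\cdot z\le u(e),\ \ z_j=0\text{ whenever }a_j>u(e)\}.$$

So (1) is an explicit LP of polynomial size. If the smallest capacity on $P_i$ is $a_j$, add $w_i/a_j\le1$ units along $P_i$ to $x_j$. This gives a feasible solution of cost at most OPT, and Theorem III.2 applies. ∎

For general capacities fix an integer $c\ge1$, and let $b=\lfloor W^{1/c}\rfloor+1$. We use $K=m$ and the *digit menu*

$$\{\,r\,b^\ell:\ 1\le r<b,\ \ 0\le\ell<c\,\}.$$

It has $T\le cW^{1/c}$ values and granularity less than $b$. Every integer $v\in[0,W]$ is a sum of at most $c$ distinct menu values, one for each nonzero digit in base $b$. Let $\mathrm{dig}(v)\in\{0,1\}^T$ indicate these values.

The optimal values $w_i$ need not be integers. This costs nothing in (1), because different arcs may round them in different ways.

**Theorem IV.2.** *For every integer $c\ge1$ we can route $F$ on at most $c\cdot\mathrm{OPT}+12cnW^{1/c}$ paths with integer values, in time polynomial in $c$ and the input size.*

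*Proof:* If $W^{1/c}\ge m$, the trivial routing with $m$ paths suffices. Otherwise Lemma III.1 solves (1) in polynomial time. By Theorem III.2 it remains to exhibit a solution of cost at most $c\cdot\mathrm{OPT}$.

Let $\hat w_i\in\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$ be random with mean $w_i$. Set

$$p_i=\mathbb E[\mathrm{dig}(\hat w_i)],\qquad x(e)=\sum_{i:\,e\in P_i}p_i .$$

Each $x_j$ is a flow. We have $a\cdot p_i=w_i$, and the entries of $p_i$ sum to at most $c$. So the target is met at cost at most $c\cdot\mathrm{OPT}$.

To see that $x(e)\in Q_e$, number the paths through $e$ as $1,\dots,\ell$, and let $S_i=w_1+\dots+w_i$. For $\xi$ uniform in $[0,1)$, the integer $\lfloor S_i+\xi\rfloor-\lfloor S_{i-1}+\xi\rfloor$ is distributed as $\hat w_i$. These integers sum to $\lfloor S_\ell+\xi\rfloor\le u(e)$. Hence their digit vectors always sum to a configuration of $e$, and the expectation of this configuration is $x(e)$. ∎

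**Corollary IV.3.** *In polynomial time we can route $F$ on $O((\mathrm{OPT}+n)\log(W+1))$ paths. If $\mathrm{OPT}\ge2n$, the number of paths is also at most*

$$13\left\lceil\frac{\log(W+1)}{\log(\mathrm{OPT}/n)}\right\rceil\cdot\mathrm{OPT}.$$

*Proof:* Try every $c\le\lceil\log(W+1)\rceil$ and keep the best result. The largest $c$ has $W^{1/c}<2$. When $c$ is the displayed ceiling, $nW^{1/c}\le\mathrm{OPT}$. ∎

## V. BI-CRITERIA APPROXIMATION

If we may lose some flow, the size of the menu need not depend on $W$. Let $k$ be a number of paths, let $h\ge4$ be a power of two, and let $\mu=F/(hk)$. The menu consists of $\mu$ times each of the following integers:

- the integers $1,\dots,h-1$;
- the multiples of $2^\ell$ in $[2^\ell h,2^{\ell+1}h)$, for $0\le\ell<\log h$;
- the integer $h^2$.

It has $T=h(1+\log h)$ values and granularity at most $h^2$. We set $K=2k$ and $\Phi=(1-2/h)F$. We say that $(k,F)$ *passes* if (1) has a solution of cost at most $(1+1/h)k$. Here $F$ may be any positive rational.

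**Lemma V.1.** *If some routing with at most $k$ paths has value at least $F$, then $(k,F)$ passes. If $(k,F)$ passes, then we can route $(1-2/h)F$ on at most $(1+1/h)k+6nT$ paths.*

*Proof:* Scale the routing to value exactly $F$. From each path split off as many copies of value $h^2\mu=hF/k$ as possible. There are at most $k/h$ such copies in total.

Round each remainder $w$ down to a menu value or to zero. This loses at most $\mu+w/h$, so the total loss is at most $k\mu+F/h=2F/h$. Counting the paths of each value on each arc, and scaling down to the target, gives the required solution of (1).

The second claim follows from Lemma III.1 and Theorem III.2. ∎

Below we repeatedly use the fact that the heaviest $\ell'$ out of $\ell$ paths carry at least an $\ell'/\ell$ fraction of their total value.

**Theorem V.2.** *For $0<\varepsilon\le1/2$ we can route at least $(1-\varepsilon)F$ on $\mathrm{OPT}+O(\frac n\varepsilon\log\frac1\varepsilon)$ paths, in time polynomial in the input size.*

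*Proof:* If $1/\varepsilon>m$, use the trivial routing. Otherwise let $h$ be the smallest power of two with $h\ge3/\varepsilon$. Find the smallest $k$ such that $(k,F)$ passes. Then $k\le\mathrm{OPT}$.

From the routing of Lemma V.1 keep at most $k+6nT$ paths, choosing the heaviest. They carry at least $(1-1/h)(1-2/h)F\ge(1-\varepsilon)F$. ∎

**Theorem V.3.** *Let $d\ge2$ be an integer.*

*(a) For $k\ge dn$, maximum $k$-splittable flow has a polynomial time approximation with ratio $1-O(\sqrt{(\log d)/d})$.*

*(b) If $\mathrm{OPT}\ge dn$, we can route a $1-O(\sqrt{(\log d)/d})$ fraction of $F$ on at most OPT paths in polynomial time.*

*Proof:* Choose a power of two $h\ge4$ with $h=\Theta(\sqrt{d/\log d})$. Then both $1/h$ and $T/d$ are $O(\sqrt{(\log d)/d})$. If $(k,F)$ passes, the heaviest $\max(k,dn)$ paths from Lemma V.1 carry at least

$$\frac{1-2/h}{1+1/h+6T/d}\,F=\left(1-O\!\left(\sqrt{(\log d)/d}\right)\right)F .$$

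For (b), use the smallest $k$ that passes.

For (a) we may assume $k<m$. The optimal value lies between $F_{\max}/m$ and the maximum flow value $F_{\max}$. Try $F=F_{\max}(1-1/h)^\ell$ for $\ell=0,1,\dots$ until $(k,F)$ passes. This takes $O(h\log m)$ trials, and the final $F$ is at least $1-1/h$ times the optimum. ∎

With a constant factor more paths, the unrouted fraction falls much faster.

**Theorem V.4.** *For $0<\varepsilon\le1/2$ and an integer $c\ge1$, we can route $(1-\varepsilon)F$ on $(c+1)\mathrm{OPT}+O(cn\varepsilon^{-1/c})$ paths, in time polynomial in $c$ and the input size.*

*Proof:* Let $b=\lceil\varepsilon^{-1/c}\rceil$. As before we may assume $b\le m$. For a given $k$, multiply the digit menu of base $b$ by $F/(kb^c)$, add the value $F/k$, and set $K=k$.

Let $k=\mathrm{OPT}$. Split copies of value $F/k$ off the optimal paths, at most $k$ in total, and truncate each remainder to $c$ digits. The total loss is at most $F/b^c\le\varepsilon F$. So (1) with target $(1-\varepsilon)F$ has cost at most $(c+1)k$. Find the smallest $k$ for which this cost bound holds, and apply Theorem III.2. ∎

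Thus, if $\mathrm{OPT}\ge dn$ with $d\ge2$, then $O(c\cdot\mathrm{OPT})$ paths leave only a $d^{-c}$ fraction unrouted. For dense flows, this is a worst case counterpart of the exponential behavior observed experimentally in [1].

## VI. HARDNESS RESULTS

A reduction that gives each gadget its own nodes forces only a constant loss per node. To match our algorithms, we let many gadgets share each node and show that they cannot help one another much. We reduce from the following form of bounded occurrence 3-dimensional matching.

**Theorem VI.1** (Petrank [18])**.** *There are constants $B$ and $\kappa>0$ for which the following is NP-hard. We are given $3R$ elements and $M\le BR$ triples, with every element in some triple. We must distinguish a YES instance, which has $R$ disjoint triples, from a NO instance, which has at most $(1-\kappa)R$ disjoint triples.*

Note that $M\ge R$. Fix $\theta=\min\{1/13,\ \kappa/(4B)\}$. All hidden constants in this section depend only on $B$ and $\kappa$.

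### A. The gadget

For a positive multiple $J$ of 3, let

$$\Pi=J(J+1)(J+3),\qquad \alpha=\frac\Pi J,\qquad \beta=\frac\Pi{J+1},\qquad \gamma=\frac\Pi{J+3}.$$

The flow $H(J)$ has a *left node* for each triple. Its *right nodes* are the elements and two further nodes $p$ and $q$. Its arcs form three layers.

- *Source arcs.* Each triple receives from $s$ exactly $J$ arcs of value $\alpha$, $J+1$ arcs of value $\beta$, and $J+3$ arcs of value $\gamma$. Each of these three groups has total value $\Pi$.
- *Middle arcs.* Each triple has an arc of value $\Pi$ to $p$, an arc of value $\Pi$ to $q$, and an arc of value $\Pi/3$ to each of its elements.
- *Sink arcs.* Each right node has parallel arcs of values $\alpha,\beta,\gamma$ to $t$, with the following totals.

| Right node | Total on $\alpha$-arcs | Total on $\beta$-arcs | Total on $\gamma$-arcs |
|---|---|---|---|
| element lying in $r$ triples | $\Pi/3$ | $0$ | $(r-1)\Pi/3$ |
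| $p$ | $(M-R)\Pi$ | $R\Pi$ | $0$ |
| $q$ | $0$ | $(M-R)\Pi$ | $R\Pi$ |

This is a flow with $M(3J+4)$ source arcs and equally many sink arcs.

In a YES instance it decomposes with one path per source arc. A triple of the perfect matching sends its $\alpha$-arcs to its elements, its $\beta$-arcs to $p$, and its $\gamma$-arcs to $q$. Every other triple sends its $\alpha$-arcs to $p$, its $\beta$-arcs to $q$, and its $\gamma$-arcs to its elements.

We combine many copies of such gadgets, possibly scaled, all sharing $s$ and $t$. Each copy has a *class*, a *left label* and a *right label*. Copies of one class are identical, and they have distinct left labels and distinct right labels. Different classes have no value $\alpha$, $\beta$ or $\gamma$ in common.

If two copies have the same left label, we identify their corresponding left nodes. We do the same on the right. Arcs are never identified. We call the result a *merged flow*, and let $k$ be its number of source arcs. In a YES instance $\mathrm{OPT}=k$.

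A path in a routing is *lone* if no other path uses its source arc or its sink arc. A lone path is *proper* if its three arcs have the same class, and its source and sink arcs have the same value. We call this value its *type*. By the labeling rule, the three arcs of a proper path lie in one copy.

A triple $S$ in a copy is *clean* if both of the following hold.

(i) At most $\theta J$ of its source arcs in that copy carry no proper path.

(ii) The number of proper paths of type $\alpha$ on its arc to $p$ is at most $\theta J$ or at least $(1-\theta)J$.

**Lemma VI.2.** *In a NO instance, for any routing of a merged flow, every copy has more than $\theta M$ triples that are not clean.*

*Proof:* Suppose some copy has at least $(1-\theta)M$ clean triples. Call a clean triple *chosen* if the first alternative in (ii) holds.

The node $q$ has no sink arc of value $\alpha$. So a chosen triple sends at least $(1-2\theta)J$ proper paths of type $\alpha$ to its elements. Each element accepts at most $J/3$ such paths. Hence each of the three elements receives at least $(1/3-2\theta)J>J/6$ of them from this triple. It follows that the chosen triples are disjoint.

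The node $p$ accepts at most $(M-R)J$ proper paths of type $\alpha$. So at most $(M-R)/(1-\theta)\le M-R+2\theta M$ clean triples are not chosen. This leaves at least $R-3\theta M>(1-\kappa)R$ chosen triples, a contradiction. ∎

In our constructions only source arcs and sink arcs can be parallel, and *relay nodes* remove the parallelism. Let the $j$th arc from $s$ to each left node start at a new node $s_j$, and join $s$ to $s_j$ by one arc of the required total value. Do the same at $t$. Routings before and after this change correspond to each other. We count the relays in $n$, but argue about the three-layer flow.

### B. Routing all of the flow

**Theorem VI.3.** *There is a constant $\eta>0$ such that, for every fixed $W\ge16$, it is NP-hard to decompose a flow into at most $(1+\eta)\mathrm{OPT}+\eta nW$ paths. This holds for simple acyclic integer flows in which no path can carry more than $W$.*

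*Proof:* Let $N=\lfloor W/16\rfloor$. For $1\le i\le N$, class $i$ is $H(3)$ scaled so that $(\alpha,\beta,\gamma,\Pi)=(4r,3r,2r,12r)$, where $r=3N+i$. The values $\alpha,\beta,\gamma$ of all classes are distinct and at most $W$.

For every $\omega\in\{0,1\}^N$ with $\omega_i=0$, take a copy of class $i$ with left label $\omega$ and right label $\omega+e_i$, where $e_i$ is the $i$th unit vector. There are $N2^{N-1}$ copies and $O(MN)$ relays. So $k=13MN2^{N-1}$ and $n=O(M2^N)$, which gives $nW=O(k)$.

Consider a decomposition with $k+X$ paths. It saturates every arc. At most $2X$ paths share their source arc, and at most $2X$ share their sink arc.

Every lone path is proper. Its source and sink arcs have the same value, and hence the same class $j$. If its middle arc has class $i$ and left label $\omega$, then $\omega_j=0$ and $(\omega+e_i)_j=1$. This forces $j=i$.

Suppose only lone paths use the source arcs of a triple in some copy and its arc to $p$. Then (i) holds. The arc to $p$ is filled exactly by paths of values $4r$ and $3r$, so it carries either zero or three paths of value $4r$. Thus (ii) holds too.

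It follows that at most $8X$ triples, over all copies, are not clean. In a NO instance Lemma VI.2 gives $X>\theta k/104$, which exceeds $\eta(k+nW)$ for a suitable constant $\eta$. In a YES instance $\mathrm{OPT}=k$. ∎

### C. Routing most of the flow

The last proof fails when some flow may be lost, because a path can then pass between classes with nearby values at almost no cost. We make two changes. First, we take $J$ large, so that small changes to many paths add up. Second, we choose the labels so that a path pays, in total, for the distance between the classes that it visits.

Fix an integer $D\ge2$ and let $N=D^D$. The classes are the $N$ vectors $i\in\{0,\dots,D-1\}^D$, with coordinates indexed by $0\le\ell<D$. Define

$$\mathrm{pos}(i)=\sum_\ell (D+1)^\ell i_\ell,\qquad \langle x,y\rangle=\sum_\ell(D+1)^\ell x_\ell y_\ell,\qquad \|x\|^2=\langle x,x\rangle .$$

Write $\Delta(i,j)=|\mathrm{pos}(i)-\mathrm{pos}(j)|$. The positions are distinct integers below $(D+1)^D<3N$.

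Class $i$ is the gadget $H(J_i)$ with $J_i=3(N+\mathrm{pos}(i))$, so $3N\le J_i\le12N-3$. For every class $i$ and every $\omega\in\{0,\dots,D^2-1\}^D$, take a copy with left label $\omega$ and right label $\omega+i$.

There are $N^3$ copies, $N^2$ left labels, and at most $(D^2+D)^D<3N^2$ right labels. We need $O(MN^2)$ relays. Therefore

$$n=\Theta(MN^2),\qquad k=\Theta(MN^4),\qquad F=\Theta(MN^6).\tag{2}$$

**Lemma VI.4.** *Let $i$ and $j$ be classes, and let $\Delta=\Delta(i,j)$.*

*(a) We have $\Delta\le\|i-j\|^2$, and $|\langle\omega,i-j\rangle|\le4D^4\Delta$ for every left or right label $\omega$.*

*(b) Let $v$ and $v'$ be values of source or sink arcs of classes $i$ and $j$. Then $9N^2\le v\le144N^2$ and $N\Delta\le|v-v'|\le72N(\Delta+1)$. If $v\ne v'$, then $|v-v'|\ge N$.*

*Proof:* (a) Let $Y=\sum_\ell(D+1)^\ell|i_\ell-j_\ell|$. The coordinates are integers, so $\Delta\le Y\le\|i-j\|^2$.

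If $i\ne j$, let $\ell$ be the highest coordinate in which they differ. Then $Y\le(D+1)^{\ell+1}$, and

$$\Delta\ge(D+1)^\ell-(D-1)\frac{(D+1)^\ell-1}{D}\ge\frac{(D+1)^\ell}D .$$

Hence $Y\le2D^2\Delta$. The entries of a label lie in $[0,2D^2]$, which gives the second bound.

(b) Within a class, $\gamma=J(J+1)$, $\beta-\gamma=2J$ and $\alpha-\beta=J+3$. If $J'=J+3\Delta$, then the two values of $\gamma$ differ by $3\Delta(J+J'+1)$. So

$$3\Delta(J+J'+1)-3(J+1)\le|v-v'|\le3\Delta(J+J'+1)+3(J'+1).$$

For $\Delta\ge1$ the left side is at least $3\Delta J'$. All the claims now follow from $3N\le J,J'\le12N-3$. ∎

**Lemma VI.5.** *In a NO instance, if a routing has at most $k+\Lambda$ paths and value at least $F-\Lambda N^2$, then $\Lambda=\Omega(MN^3/D^4)$.*

*Proof:* We show that only $O(D^4\Lambda)$ triples fail to be clean.

*Step 1: removing exceptional paths.* Each path uses one arc of each layer, so each layer has total slack at most $\Lambda N^2$. By Lemma VI.4(b), at most $\Lambda$ source arcs are unused. Hence at most $4\Lambda$ paths share their source arc, and the same holds for sink arcs.

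Delete all paths that are not lone. Also delete all lone paths of value below $N^2$. There are at most $\Lambda$ of the latter, since each leaves slack at least $8N^2$ on its source arc.

We have deleted $O(\Lambda)$ paths, each of value $O(N^2)$. In the remaining routing every path $P$ is lone and has value $w_P\in[N^2,144N^2]$. The total slack is $O(\Lambda N^2)$, and $O(\Lambda)$ source arcs are unused.

For a path $P$, let $i_1,i_2,i_3$ be the classes of its three arcs, and let $\omega$ be the label of its left node. Its right node then has label $\omega+i_2$. Let $\sigma(P)$ be the sum of the slacks of its source and sink arcs. The values of these two arcs differ by at most $\sigma(P)$. So

$$\sum_P\sigma(P)=O(\Lambda N^2),\qquad \Delta(i_1,i_3)\le\sigma(P)/N.\tag{3}$$

*Step 2: paths stay near their class.* Give each arc of class $i$ a price

$$
\pi(e)=\begin{cases}
\|i\|^2+2\langle\omega,i\rangle&\text{if $e$ is a source arc entering label }\omega,\\
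\|i\|^2&\text{if $e$ is a middle arc},\\
-2\langle\omega',i\rangle&\text{if $e$ is a sink arc leaving label }\omega'.
\end{cases}
$$

In a single copy $\omega'=\omega+i$, so the three prices sum to zero. The three layers of a copy have the same total value. Hence $\sum_e\pi(e)u(e)=0$.

Every price is $O(D^2\,\mathrm{pos}(i))=O(D^2N)$ in absolute value. Writing $\pi(P)$ for the sum of the prices on $P$, we get

$$\sum_Pw_P\,\pi(P)=-\sum_e\pi(e)\,\mathrm{slack}(e)\le O(D^2\Lambda N^3).\tag{4}$$

On the other hand,

$$
\begin{aligned}
\pi(P)&=\|i_1\|^2+2\langle\omega,i_1\rangle+\|i_2\|^2-2\langle\omega+i_2,i_3\rangle\\
&=\|i_1-i_2\|^2+2\langle\omega+i_2,\ i_1-i_3\rangle\\
&\ge\Delta(i_1,i_2)-8D^4\sigma(P)/N,
\end{aligned}
$$

by Lemma VI.4(a) and (3). Substitute this into (4), and use (3) and $w_P=\Theta(N^2)$. We obtain $\sum_P\Delta(i_1,i_2)=O(D^4\Lambda N)$.

Define the *defect* of $P$ by $\mathrm{def}(P)=\sigma(P)+N\Delta(i_1,i_2)$. Then

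$$\sum_P\mathrm{def}(P)=O(D^4\Lambda N^2).\tag{5}$$

*Step 3: condition (i).* If $P$ is not proper, then either $i_1\ne i_2$, or its source and sink arcs have different values. In both cases $\mathrm{def}(P)\ge N$.

By (5) and Step 1, only $O(D^4\Lambda N)$ source arcs carry no proper path. A triple that violates (i) accounts for more than $3\theta N$ of them. So $O(D^4\Lambda)$ triples violate (i).

*Step 4: condition (ii).* Let $e$ be the arc from a triple to $p$, in a copy with parameters $J,\alpha,\beta,\Pi$. Suppose $e$ carries $r$ paths, of which $A\le J$ are proper of type $\alpha$. The other proper paths on $e$ have type $\beta$.

The value of a proper path is within $\sigma(P)$ of its type. For an improper path on $e$, Lemma VI.4(b) gives

$$|w_P-\beta|\le\sigma(P)+72N(\Delta(i_1,i_2)+1)=O(\mathrm{def}(P)),$$

since $\mathrm{def}(P)\ge N$. Put $Z_e=\mathrm{slack}(e)+\sum_{P\ni e}\mathrm{def}(P)$. Summing over the paths on $e$ gives

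$$|\Pi-r\beta-A(\alpha-\beta)|=O(Z_e).$$

Now $\Pi=(J+1)\beta$ and $\alpha-\beta=\beta/J$. Dividing by $\beta\ge9N^2$, we get

$$\left|(J+1-r)-\frac AJ\right|=O(Z_e/N^2).$$

If (ii) fails, then $A/J$ is farther than $\theta$ from every integer, so $Z_e=\Omega(N^2)$. Each path has only one middle arc, so $\sum_eZ_e=O(D^4\Lambda N^2)$ by (5) and Step 1. Thus $O(D^4\Lambda)$ triples violate (ii).

By Lemma VI.2, more than $\theta MN^3$ triples over all copies are not clean. The lemma follows. ∎

**Theorem VI.6.** *The following tasks are NP-hard on simple acyclic flows.*

*(a) Routing at least $(1-\varepsilon)F$ on at most $\mathrm{OPT}+n/(\varepsilon\log^9\frac1\varepsilon)$ paths, for every sufficiently small fixed $\varepsilon>0$.*

*(b) Given $k\ge dn$, distinguishing a flow that decomposes into $k$ paths from one in which any $k$ paths carry less than $\bigl(1-1/(\sqrt d\log^5d)\bigr)F$. Here $d$ is any sufficiently large constant, or $d=n^\delta$ for any fixed $0<\delta<1$.*

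*Proof:* In a YES instance $\mathrm{OPT}=k$. By (2) and Lemma VI.5, there is a constant $c_0>0$ such that a NO instance has no routing with

$$\text{at most }\ k+\frac{c_0nN}{D^4}\ \text{ paths}\qquad\text{and value at least }\ \Bigl(1-\frac{c_0}{ND^4}\Bigr)F .$$

It remains to choose $D$. Increasing $D$ by one multiplies $N$ by $O(D)$, and $D=o(\log N)$.

(a) Take the largest $D$ with $c_0/(ND^4)\ge\varepsilon$. Then $N=\Omega(1/(\varepsilon D^5))$ and $D=o(\log\frac1\varepsilon)$. The excluded number of extra paths is $\Omega(n/(\varepsilon D^9))$. For small $\varepsilon$ this exceeds $n/(\varepsilon\log^9\frac1\varepsilon)$.

(b) By (2) there are positive constants $c_1,c_2$ with $k/n\ge c_1N^2$ and $n\le c_2MN^2$. For constant $d$, take the smallest $D$ with $c_1N^2\ge d$.

For $d=n^\delta$, take the smallest $D$ with $c_1N^2\ge(c_2MN^2)^\delta$. Since $\delta<1$, this $D$ exists and $N$ is polynomial in $M$. We may assume that $M$ is large, since instances of bounded size can be solved directly.

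In both cases $k\ge dn$, and minimality gives $N=O(D\sqrt d)$ and $D=o(\log d)$. The excluded loss is $\Omega(1/(\sqrt d\,D^5))$, which exceeds $1/(\sqrt d\log^5d)$ for large $d$.

The flow has $O(MN^4)$ arcs, with integer values that are $O(MN^6)$. So all these reductions run in polynomial time. ∎
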